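# The Minimax Cost of Global and Idiosyncratic Shocks for Large Minimum Variance Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how close an estimated portfolio can come to the oracle minimum variance when the return history contains shocks. There are $p$ assets and $T$ days, and $p$ may be exponentially large in $T$. Returns follow a latent factor model whose errors have $q\ge4$ moments and a sparse covariance matrix. The factors may take arbitrarily large values, and their variance in the holding period is at most $\delta$. A fraction $\epsilon$ of the days and a fraction $\alpha$ of the individual returns are replaced by arbitrary non-anticipating values. For fixed sparsity, the minimax relative excess variance has the exact order

$$
\frac{\log p}{T}+\epsilon^{2-4/q}+\delta\Big(\frac1T+\epsilon^{2-2/q}+p\,\alpha^{2-2/q}\Big).
$$

One polynomial-time portfolio attains this rate without knowing $\epsilon$, $\alpha$, $\delta$, or the type of any shock. The last term grows with the asset universe. Hence a vanishing fraction of firm-level outliers can make the oracle risk unattainable by every method, although the value of that risk can still be estimated consistently.

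## 1 Introduction

In a large market driven by a few factors, the minimum variance portfolio (MVP) hedges the factors and diversifies the remaining risk, so its variance is of order $1/p$. An investor must learn this portfolio from a short history that contains crashes, firm-level jumps and recording errors.

Fan, Wu and Yang (2024) asked for a single portfolio that copes with global and idiosyncratic shocks without telling them apart, when $p$ may exceed $T$ and the factor variance may diverge. Their proposal, R-MVP, combines Huber-weighted principal components with the POET estimator of Fan et al. (2013). Their theory concerns the inverse covariance matrix and plug-in estimates of risk and Sharpe ratio. It leaves open what variance the investor actually bears, and how many shocks any method can withstand.

We answer both questions. The difficulty lies in the precision of the hedge. A portfolio has nearly the oracle variance only if its factor exposure is $o(p^{-1/2})$, while each loading can be learned only to precision $T^{-1/2}$, or worse under shocks. We therefore estimate the hedge as a separate low-dimensional parameter.

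### 1.1 MVP Preliminaries

For a return covariance matrix $\Sigma_r$, the oracle weights and risk are

$$
W^*=R_{\min}\Sigma_r^{-1}1_p,\qquad R_{\min}=(1_p^\top\Sigma_r^{-1}1_p)^{-1}.
$$

We judge a portfolio $W$ with $1_p^\top W=1$ by its out-of-sample relative excess variance,

$$
\mathcal L(W)=\frac{W^\top\Sigma_rW}{R_{\min}}-1=\frac{(W-W^*)^\top\Sigma_r(W-W^*)}{R_{\min}}. \tag{1.1}
$$

### 1.2 A Brief Literature Review

For uncontaminated data, Ding et al. (2021) prove risk consistency under statistical factor models. Chang et al. (2026) attain the oracle risk with $p\gg T$. Their standing assumptions are Gaussian errors and, for pervasive factors, $p=o(T^2)$. Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) show that sample eigenvectors leave a residual factor exposure, and remove it asymptotically.

Among robust methods, Petukhina et al. (2024) allow heavy tails. Their additive risk bound scales with $\|\Sigma_r\|$, which is far larger than $R_{\min}$ in a factor model. Fonseca (2026) computes the cost of one extreme observation to a plug-in portfolio. Cen et al. (2026) estimate the loading space when whole days are anomalous. Theorem 3 of Fan, Wu and Yang (2024) estimates $R_{\min}$, but does not cover $R_{\min}\asymp1/p$: its rate condition then requires $p^2$ times a quantity of order at least $p^{-1/2}$ to vanish.

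Cellwise contamination is studied by Alqallaf et al. (2009), Agostinelli et al. (2015) and Loh and Tan (2018). Pittas and Pensia (2024) treat mean estimation under combined local and global corruption. None of these works gives the best attainable value of (1.1) under shocks.

We borrow several tools:

- factor proxies from diversified portfolios (Fan and Liao, 2022);
- projection onto a moment-bounded set (Zhu et al., 2022), analyzed by the $\ell_1$ argument of Candès and Tao (2005);
- the selection rule of Lepski (1990);
- for the lower bounds, two-point contamination arguments as in Chen et al. (2018), and the mixture argument of Cai and Zhou (2012).

### 1.3 Contributions

1. We find the minimax order of (1.1) under simultaneous factor, day and cell shocks. The bounds match in $p,T,\epsilon,\alpha,\delta$, with no logarithmic gap.
2. We construct a portfolio that attains this order adaptively. It needs no moment of the in-sample factors and no polynomial bound on $p$ in terms of $T$.
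3. We obtain necessary and sufficient conditions for attaining the oracle risk, and show that estimating this risk is strictly easier.

### 1.4 Organization

Section 2 gives the model, Section 3 the portfolio, and Section 4 the theory. Section 5 concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value. For $x\in\mathbb R^d$, the *normalized* norms are $|x|_\ell=(d^{-1}\sum_i|x_i|^\ell)^{1/\ell}$ and $|x|_\infty=\max_i|x_i|$. The vector $[x]_\lambda$ is $x$ with each coordinate clipped to $[-\lambda,\lambda]$.

## 2 Factor Model with Shocks

The underlying returns are

$$
r_t=BF_t+e_t,\qquad t=1,\dots,T,
$$

where $B=(b_1,\dots,b_p)^\top$ is $p\times m$ and $F_t$ is latent. We take $T=3n$ and divide the days into consecutive blocks $I_1,I_2,I_3$ of length $n$. In the holding period the covariance matrix is

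$$
\Sigma_r=B\Sigma_FB^\top+\Sigma_e.
$$

The investor observes only $y_1,\dots,y_T$. These vectors carry three kinds of shocks.

- *Factor shocks* are arbitrarily large values of $F_t$.
- *Day shocks* replace the whole vector $r_t$.
- *Cell shocks* replace individual entries $r_{it}$, and may occur on every day.

## 3 Robust Estimation Approach

The procedure uses the constants $q,K,s$ of Section 4.1 and a failure probability $\beta$. Its tuning constants $\lambda_1,\lambda_2,K_2,K_3,K_4,C_1,C_2$ depend only on $(q,K,\beta)$ and are fixed in the proofs. It is built from three operations.

**Screening.** At truncation level $\lambda$, put
$$
J_t(\lambda)=\mathbb I\{|[y_t]_\lambda|_1\le\lambda/(4K^4)\}.
$$

**Projection.** For $Y\in\mathbb R^n$ and a matrix $A$ with $n$ rows, let $\Pi(Y;A,\ell,R)$ be a point closest to $Y$, in the norm $|\cdot|_1$, in the convex set $\{A\theta+z:|z|_\ell\le R\}$.

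**Selection.** Let $\Lambda=\{2^j\lambda_2:0\le j\le\lceil\log_2(pT)\rceil\}$. Given estimates $(x_\lambda)_{\lambda\in\Lambda}$ and a decreasing radius $\mathrm{rad}(\lambda)$, select the largest $\lambda$ such that $x_\lambda$ is within $2\,\mathrm{rad}(\lambda')$ of $x_{\lambda'}$ for every smaller $\lambda'\in\Lambda$.

### 3.1 Relation with R-MVP and POET

Like R-MVP, our method assigns a weight to each day. R-MVP computes this weight from the norm of the residual. We compute it from returns on diversified portfolios, so that it is nearly a function of $F_t$ alone. Weighting then introduces little bias, even when the errors are skewed.

POET and R-MVP finish by inverting a covariance estimate. Here the covariance estimate supplies only a pilot portfolio. The factor exposure of the pilot is then measured on later data and removed.

### 3.2 Computation Algorithm

**Step 1: hedging instruments, from $I_1$.** Let $P=I_p-1_p1_p^\top/p$. Let $X$ be the $p\times n$ matrix with columns $J_t(\lambda_1)P[y_t]_{\lambda_1}$. Let $V$ collect its right singular vectors with singular values above $\sqrt{pn}/(4K^2)$, and set $U=XV/\sqrt n$.

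Put $M=2\lambda_1K^2$ and $\chi(f)=\min\{1,(M+1-\|f\|)_+\}$. For $t>n$ and $\lambda\in\Lambda$, define the factor proxy and the day weight by
$$
f_t=U^\top[y_t]_\lambda/p,\qquad \omega_t=J_t(\lambda)\chi(f_t).
$$

**Step 2: pilot portfolio, from $I_2$.** For each $\lambda\in\Lambda$:

(a) Let $\hat\Gamma_{ij}$ be the average of the coordinates of $\Pi\big((\omega_t^2y_{it}y_{jt})_{t\in I_2};0,q/2,K_2\big)$.

(b) Set $\hat G=\hat\Gamma U/p$, $\hat Q=U^\top\hat G/p$, $\hat\omega=n^{-1}\sum_{t\in I_2}\omega_t^2$, and
$$
S=(\hat\Gamma-\hat G\hat Q^{-1}\hat G^\top)/\hat\omega.
$$

(c) Let $\hat\Sigma_e$ be closest to $S$ in Frobenius norm among matrices with at most $s$ nonzero entries in each row and each column.

(d) Obtain $(\hat v_\lambda,\hat\gamma_\lambda)$ by minimizing over $(v,\theta,\gamma)$
$$
|\hat\Sigma_ev+\hat G\theta-\gamma1_p|_2+\|\hat G^\top v\|/p
\quad\text{subject to}\quad 1_p^\top v=p,\ \ |v|_\infty\le K,\ \ \|\theta\|\le K_4. \tag{3.1}
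$$

Then select $(\hat v,\hat\gamma)$, using the distance $|v-v'|_2+|\gamma-\gamma'|$ and the radius $C_1s\lambda^{(1-q)/2}$.

**Step 3: hedge, from $I_3$.** For each $\lambda\in\Lambda$, let $A$ have rows $\omega_tf_t^\top$, let $Y_t=\omega_t\hat v^\top[y_t]_\lambda/\sqrt p$, and put
$$
\hat\theta_\lambda=(A^\top A)^{-1}A^\top\Pi(Y;A,q,K_3).
$$
Select $\hat\theta$, using the Euclidean distance and the radius $C_2\sqrt p\,\lambda^{1-q}$.

**Output.**
$$
\hat W=\frac1p\Big(\hat v-\frac{U\hat\theta}{\sqrt p}\Big),\qquad \hat R_{\min}=\frac{\hat\gamma}{p}.
$$

If a required inverse does not exist, use $(\hat v_\lambda,\hat\gamma_\lambda)=(1_p,1)$ or $\hat\theta_\lambda=0$. Since $U^\top1_p=0$, the weights sum to one. Step 2(c) is a maximum-weight bipartite subgraph problem with degree bounds, which is a linear program. The other optimization problems are convex, so the procedure runs in polynomial time.

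## 4 Assumptions and Minimax Theory

### 4.1 Basic Assumptions

Fix $q\ge4$ and $K\ge1$, and let $\delta\ge1$.

**Assumption 1.**

(a) $\max_i\|b_i\|\le K$ and $\sigma_{m+1}([1_p,B])\ge\sqrt p/K$.

(b) $I_m\preceq\Sigma_F\preceq\delta I_m$ and $\Sigma_e\succeq K^{-2}I_p$. Each row of $\Sigma_e$ has at most $s$ nonzero entries.

(c) $|W^*|_\infty\le K/p$.

Part (a) says that the factors are pervasive and can be hedged. Together with the other conditions it gives $R_{\min}\asymp1/p$. Part (c) holds automatically, with a larger constant, if $\Sigma_e^{-1}$ has bounded absolute row sums. Both facts follow from Lemma A.1.

**Assumption 2.** The factor path is nonrandom, and for $k=1,2,3$,
$$
n^{-1}\sum_{t\in I_k}F_tF_t^\top\,\mathbb I\{\|F_t\|\le K\}\succeq K^{-2}I_m.
$$

Thus each block contains enough ordinary days, and the factors are unrestricted on all other days. Random factors are covered by conditioning on their path.

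**Assumption 3.** The errors are adapted to a filtration $(\mathcal G_t)$, and for all $u\in\mathbb R^p$,
$$
E(e_t\mid\mathcal G_{t-1})=0,\qquad E(e_te_t^\top\mid\mathcal G_{t-1})=\Sigma_e,\qquad E(|u^\top e_t|^q\mid\mathcal G_{t-1})\le K^q\|u\|^q.
$$

In particular $\|\Sigma_e\|\le K^2$. No symmetry, ellipticity or independence is required.

**Assumption 4.** Each $y_t$ is $\mathcal G_t$-measurable. Almost surely there is a set $D$ of at most $\epsilon T$ days such that
$$
\#\{(i,t):t\notin D,\ y_{it}\ne r_{it}\}\le\alpha pT.
$$

The positions and sizes of shocks may depend on the parameters, the whole factor path, and current and past returns. They may not anticipate future errors.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–4. We work in the regime

$$
T\le Kp,\qquad \max\{(\log p)/T,\ \epsilon,\ \alpha\}\le c_0, \tag{4.1}
$$

where $c_0$ is a sufficiently small constant.

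### 4.2 Minimax Theory

Define

$$
\rho^2=\frac{\log p}T+\epsilon^{2-4/q}+\alpha^{1-1/q},\qquad
\eta^2=\frac1T+\epsilon^{2-2/q}+p\,\alpha^{2-2/q},\qquad
\psi=\frac{\log p}T+\epsilon^{2-4/q}+\delta\eta^2.
$$

**Theorem 1.** *For every $\beta\in(0,1)$ there are tuning constants and constants $c_0,C>0$, depending only on $(q,K,\beta)$, with the following property. Under (4.1), for every model in $\mathcal P$, with probability at least $1-\beta$,*

$$
\mathcal L(\hat W)\le C(s^2\rho^2+\delta\eta^2),\qquad
\|B^\top\hat W\|\le\frac{C\eta}{\sqrt p},\qquad
\Big|\frac{\hat R_{\min}}{R_{\min}}-1\Big|\le Cs\rho.
$$

Since $\alpha^{1-1/q}\le1/p+p\alpha^{2-2/q}\le K\eta^2$, the first bound is of order at most $\psi$ for fixed $s$. The next theorem shows that every term of $\psi$ is necessary.

**Theorem 2.** *Fix $m\ge1$, $s\ge2$ and $q\ge4$. There are $K_0,c>0$, depending only on $(m,q)$, such that for $K\ge K_0$ and under (4.1),*

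$$
\inf_{\tilde W}\ \sup_{\mathcal P}\ \mathbb P\{\mathcal L(\tilde W)\ge c\psi\}\ge\frac13.
$$

*The infimum is over all portfolio rules, including those that know the factor path, $\epsilon$, $\alpha$ and $\delta$. If the errors are required to be i.i.d. Gaussian, the same statement holds with $\psi$ replaced by $(\log p)/T+\delta(1/T+\epsilon^2+p\alpha^2)$.*

**Corollary 1.** *Fix $m,q$, $s\ge2$ and $K\ge K_0$. Consider a sequence of classes with $T\le Kp$ and $(\log p)/T,\epsilon,\alpha\to0$.*

*(a) Some rule satisfies $\mathcal L(\tilde W)\to0$ in probability, uniformly over $\mathcal P$, if and only if*
$$
\delta/T\to0,\qquad \delta\epsilon^{2-2/q}\to0,\qquad \delta p\,\alpha^{2-2/q}\to0.
$$

*(b) A uniformly ratio-consistent estimator of $R_{\min}$ exists along every such sequence.*

These results have four implications.

(1) *The three kinds of shocks have different costs.* The size of past factor shocks does not enter the rate, and the factor variance may grow at any rate $o(T)$ when there are no other shocks. The cost of day shocks does not depend on $p$. The cost of cell shocks is proportional to $p$.

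(2) *The tolerable number of cell shocks has a sharp order.* For bounded $\delta$, the oracle risk is attainable exactly when the daily budget $\alpha p$ of shocked assets is $o(p^{(q-2)/(2q-2)})$. The exponent is $1/3$ under four moments and tends to $1/2$ as $q\to\infty$. Gaussian errors do not allow it to exceed $1/2$.

(3) *Diversification has a floor.* The minimax variance has order $(1+\psi)/p$. This is at least $\delta\alpha^{2-2/q}$, however many assets are added. The investor may estimate $R_{\min}$ accurately while every rule bears, in the worst case, an unbounded multiple of it.

(4) *The realized Sharpe ratio is controlled as well.* For any mean vector $\mu$, let $SR(W)=W^\top\mu/(W^\top\Sigma_rW)^{1/2}$. By (1.1) and the Cauchy–Schwarz inequality,
$$
|SR(\hat W)-SR(W^*)|\le2\{\mu^\top\Sigma_r^{-1}\mu\ \mathcal L(\hat W)\}^{1/2}.
$$

**Remark 1.** The harmful cell shocks in Theorem 2 are correlated with a factor, so they make all loadings appear slightly shifted in one direction. Firm-level jumps that satisfy Assumption 3 belong to $e_t$ and need not be counted in $\alpha$.

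**Remark 2.** Spectral-norm consistency for $\Sigma_r^{-1}$ cannot certify a portfolio. The two models in Case 3 of the proof of Theorem 2 have equal $R_{\min}$, and their inverse covariance matrices differ by $O(\alpha^{1-1/q})$. Yet every portfolio has loss of order at least $\delta p\alpha^{2-2/q}$ in one of them.

## 5 Conclusion

One portfolio can adapt to global and idiosyncratic shocks at the minimax rate without classifying them. In a large universe, the binding constraint comes from scattered firm-level shocks, because they corrupt the factor hedge.

The bounds match for fixed $s\ge2$. We have not determined the sharp dependence on growing $s$, the rate for $q<4$, or the rate when shocks can anticipate future errors. The constants are not optimized, and no empirical performance is claimed.

## Appendix A: Basic Lemmas

In this appendix and in the proof of Theorem 1, $C$ and $\lesssim$ denote constants that depend only on $(q,K,\beta)$. They do not depend on $s$, $\lambda\in\Lambda$, $\lambda_2$ or $c_0$. We choose $\lambda_1$ first, $\lambda_2$ later, and $c_0$ last. We use fewer than ten probability bounds, each with failure probability at most $\beta/10$. By (4.1), $1/p\lesssim1/T\lesssim c_0$.

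**Lemma A.1.** *Let $v^*=pW^*$ and $\gamma^*=pR_{\min}$. Then*
$$
\Sigma_ev^*+B\Sigma_FB^\top v^*=\gamma^*1_p,\qquad K^{-2}\le\gamma^*\le K^4,\qquad \|B^\top v^*\|\le\|\Sigma_FB^\top v^*\|\le K^4.
$$

*Proof.* The identity restates $\Sigma_rW^*=R_{\min}1_p$. Also $\gamma^*\ge pK^{-2}\|W^*\|^2\ge K^{-2}$. The identity and Assumption 1(a) give
$$
\|(\gamma^*,\Sigma_FB^\top v^*)\|\le K|\Sigma_ev^*|_2\le K^2(v^{*\top}\Sigma_ev^*/p)^{1/2}\le K^2\sqrt{\gamma^*}.
$$
The remaining bounds follow, using $\Sigma_F\succeq I_m$. ∎

**Lemma A.2 (projection).** *Let $Y=A\theta+Z+u$ with $|Z|_\ell\le R$. Let $O$ be a set of at most $\kappa n$ indices, and put*
$$
\bar u=n^{-1}\sum_{t\notin O}|u_t|,\qquad h=\Pi(Y;A,\ell,R)-A\theta-Z.
$$

*(i) If $A=0$, then $|h|_1\le4R\kappa^{1-1/\ell}+2\bar u$.*

*(ii) If $|Ax|_\infty\le C_A|Ax|_1$ for all $x$, and $\kappa\le1/(4C_A)$, then $|h|_1\le8R(\kappa^{1-1/\ell}+C_A\kappa)+4\bar u$.*

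*Proof.* Write $h=Ax+z$ with $|z|_\ell\le2R$. Optimality gives $|u-h|_1\le|u|_1$. The triangle inequality, applied on $O$ and on its complement, yields
$$
\sum_{t\notin O}|h_t|\le\sum_{t\in O}|h_t|+2n\bar u.
$$
By Hölder's inequality,
$$
|h|_1\le2\kappa|Ax|_\infty+4R\kappa^{1-1/\ell}+2\bar u.
$$
This proves (i). For (ii), insert $|Ax|_\infty\le C_A(|h|_1+2R)$ and rearrange. ∎

For $t\notin D$, let $\alpha_t$ be the fraction of shocked entries on day $t$. Define
$$
d_t=2\lambda\alpha_t+2^q|e_t|_q^q\,\lambda^{1-q},\qquad \zeta=\alpha\lambda+\lambda^{1-q},\qquad \nu=\zeta+1/T.
$$
Call a day *regular* at level $\lambda$ if $t\notin D$ and $d_t\le1$. By Markov's inequality, we may work on the event $\sum_t|e_t|_q^q\lesssim T$. On this event, simultaneously for all $\lambda$,

$$
\sum_{t\notin D}d_t\lesssim T\zeta,\qquad \#\{t\text{ not regular}\}\lesssim T(\epsilon+\zeta). \tag{A.1}
$$

**Lemma A.3 (screening).** *There is $\lambda_0=\lambda_0(q,K)$ such that, for $\lambda\ge\lambda_0$ and every regular day:*

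*(i) if $\|F_t\|\le\sqrt\lambda$, then $J_t=1$;*

*(ii) if $J_t=1$, then $K\|F_t\|\le\lambda/2$, $\ |[y_t]_\lambda-r_t|_1\le d_t$, and $|[y_t]_\lambda-r_t|_2^2\le4\lambda d_t$.*

*Proof.* Regularity gives $|e_t|_1\le\lambda^{1-1/q}$ and $2\lambda\alpha_t\le1$. Hence
$$
|[y_t]_\lambda-[BF_t]_\lambda|_1\le1+\lambda^{1-1/q}. \tag{A.2}
$$
This proves (i) for large $\lambda$.

Suppose $K\|F_t\|>\lambda/2$, and rescale $F_t$ to a vector $F'$ of norm $\lambda/(2K)$. Then
$$
|[BF_t]_\lambda|_1\ge|BF'|_1\ge\frac{|BF'|_2^2}{|BF'|_\infty}\ge\frac{\lambda}{2K^4}.
$$
By (A.2), $J_t=0$ for large $\lambda$.

So $J_t=1$ forces $K\|F_t\|\le\lambda/2$, and then $|[r_{it}]_\lambda-r_{it}|\le|e_{it}|\,\mathbb I\{|e_{it}|>\lambda/2\}$. Moreover, $[y_t]_\lambda$ and $[r_t]_\lambda$ differ in at most $\alpha_tp$ entries, each by at most $2\lambda$. Both norm bounds follow. ∎

The rows of $U$ have norm at most $2\lambda_1$. Therefore $H=U^\top B/p$ satisfies $\|H\|\le2\lambda_1K$.

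**Lemma A.4 (instruments).** *For $\lambda_1$ large and $c_0$ small, the following $\mathcal G_n$-measurable event has probability at least $1-\beta/5$:*
$$
\mathcal H=\{U\text{ has }m\text{ columns and }\sigma_m(H)\ge h_0\},\qquad h_0=(11K^4\lambda_1)^{-1}.
$$

*Proof.* Constants in this proof do not depend on $\lambda_1$. Take $\lambda=\lambda_1\ge\max(\lambda_0,K^2)$. Let $\tilde F$ be the $n\times m$ matrix whose row $t$ is $F_t^\top$ if $t$ is regular with $J_t=1$, and zero otherwise. Write $X=PB\tilde F^\top+\Delta$, and let $\mathcal E=(e_t)_{t\in I_1}$.

On regular days with $J_t=1$, the column of $\Delta$ is $Pe_t+P([y_t]_\lambda-r_t)$. On other regular days it is zero. On the remaining days its norm is at most $\lambda_1\sqrt p$. By Lemma A.3 and (A.1),
$$
\|\Delta\|\le\|\mathcal E\|+C\sqrt{pn}\,(\lambda_1^2\epsilon+\lambda_1^3\alpha+\lambda_1^{3-q})^{1/2}.
$$
Assumption 3 gives
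$$
E\|\mathcal E\|^4\le E\|\mathcal E^\top\mathcal E\|_F^2\le K^4(np^2+n^2p).
$$
So $\|\mathcal E\|\lesssim\sqrt{pn}\,T^{-1/4}$ with the required probability. By Lemma A.3(i), (A.1) and Assumption 2,
$$
\tilde F^\top\tilde F/n\succeq\{K^{-2}-C(\epsilon+\zeta)\}I_m.
$$

Choose $\lambda_1$, and then $c_0$, so that $\|\Delta\|\le\sqrt{pn}/(8K^2)$ and $\sigma_m(\tilde F)\ge\sqrt n/(2K)$. Assumption 1(a) implies $\sigma_m(PB)\ge\sqrt p/K$. Weyl's inequality gives
$$
\sigma_m(X)\ge\frac{3\sqrt{pn}}{8K^2},\qquad \sigma_{m+1}(X)\le\frac{\sqrt{pn}}{8K^2}.
$$
Thus $U$ has $m$ columns.

For a unit vector $a$, we have $\|Ua\|\ge3\sqrt p/(8K^2)$. Also $Ua=PBg+\Delta Va/\sqrt n$, where $g=\tilde F^\top Va/\sqrt n$ has norm at most $\lambda_1$. Taking the inner product with $Ua$ and using $PU=U$,
$$
\|Ua\|^2\le p\lambda_1\|H^\top a\|+\|Ua\|\sqrt p/(8K^2).
$$
Hence $\|H^\top a\|\ge3/(32K^4\lambda_1)\ge h_0$. ∎

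From now on we work on $\mathcal H$. All later probability bounds are obtained conditionally on $\mathcal G_n$ or $\mathcal G_{2n}$, and are then combined with (A.1) by a union bound.

For $t>n$, put $g_t=\|U^\top e_t\|/p$. Since $E(g_t^2\mid\mathcal G_n)\lesssim1/p$, we may assume $\sum_{t>n}g_t^2\lesssim T/p$. Call a day $t>n$ *good* if it is regular and $g_t\le1$. At most $CT(\epsilon+\nu)$ such days are not good.

Define the ideal weight $\omega_t^\circ=\chi(HF_t)$ and the constant $K_1=(M+2+2\lambda_1)/h_0$. The ideal weight is $\mathcal G_n$-measurable. It equals one if $\|F_t\|\le K$ and zero if $\|F_t\|>K_1$. We require $\lambda_2\ge\max(\lambda_0,K_1^2)$.

**Lemma A.5 (weights).** *Let $\lambda\in\Lambda$ satisfy $\zeta\le1$.*

*(i) On a good day, $\omega_t\ne0$ implies $\|F_t\|\le K_1$.*

*(ii) Let $\varphi(f)$ be $\chi(f)^2$, $\chi(f)^2f$ or $\chi(f)^2ff^\top$. For $k=2,3$, $\ell\ge2$ and every $z\in\mathbb R^n$,*
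$$
\Big\|n^{-1}\sum_{t\in I_k}\{J_t\varphi(f_t)-\varphi(HF_t)\}z_t\Big\|\lesssim|z|_\ell\,(\sqrt\nu+\epsilon^{1-1/\ell}).
$$

*Proof.* On a good day with $J_t=1$, Lemma A.3 gives
$$
\|f_t-HF_t\|\le g_t+2\lambda_1d_t\le1+2\lambda_1.
$$
This proves (i). On a good day with $J_t=0$, we have $\|F_t\|>\sqrt\lambda\ge K_1$, so both terms in braces vanish.

Each $\varphi$ is bounded and Lipschitz. The term in braces is therefore $O(g_t+d_t)$ on good days and $O(1)$ on the others. Since $d_t\le1$ on good days, $\sum_{\rm good}(g_t+d_t)^2\lesssim T\nu$. Apply the Cauchy–Schwarz inequality on the good days and Hölder's inequality on the others. ∎

**Lemma A.6 (selection).** *Suppose $\max\{(pT)^{-2},\alpha^{1-1/q}\}\le x\le\lambda_2^{1-q}$. Let $\lambda_*$ be the largest grid point with $\lambda_*^{1-q}\ge x$.*

*(i) $\lambda_*^{1-q}\le2^qx$, and $\zeta\le2\lambda^{1-q}$ for all $\lambda\le\lambda_*$.*

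*(ii) If every estimate with $\lambda\le\lambda_*$ is within $\mathrm{rad}(\lambda)$ of a target, then the selected estimate is within $3\,\mathrm{rad}(\lambda_*)$ of it.*

*Proof.* The largest grid point has $\lambda^{1-q}<x$. So $2\lambda_*$ belongs to the grid and $(2\lambda_*)^{1-q}<x$. Also, $\lambda^{1-q}\ge\alpha^{1-1/q}$ is equivalent to $\alpha\lambda\le\lambda^{1-q}$. This proves (i).

For (ii), $\lambda_*$ passes the selection test by the triangle inequality. The selected level is therefore at least $\lambda_*$, and its estimate is within $2\,\mathrm{rad}(\lambda_*)$ of the estimate at $\lambda_*$. ∎

## Appendix B: Proof of the Main Results

### Proof of Theorem 1

Put $\rho_\lambda^2=(\log p)/T+\epsilon^{2-4/q}+\zeta$. We consider levels $\lambda\in\Lambda$ with $\rho_\lambda\le c_1$, for a sufficiently small constant $c_1$. None of the events used below depends on $\lambda$.

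**Part 1: second moments.** Define
$$
\Phi=n^{-1}\sum_{t\in I_2}\omega_t^{\circ2}F_tF_t^\top,\qquad \bar\omega=n^{-1}\sum_{t\in I_2}\omega_t^{\circ2},\qquad \Gamma=B\Phi B^\top+\bar\omega\Sigma_e.
$$
Assumption 2 gives $K^{-2}I_m\preceq\Phi\preceq K_1^2I_m$ and $K^{-4}\le\bar\omega\le1$.

Fix $i,j$. Put $\ell=q/2$, $\tau=(n/\log p)^{1/\ell}$, and
$$
N_t=r_{it}r_{jt}\,\mathbb I\{\|F_t\|\le K_1\},\qquad \tilde N_t=N_t\,\mathbb I\{|N_t|\le\tau\}.
$$
The conditional $\ell$-th moment of $N_t$ is bounded.

The variables $\min(|N_t|/\tau,1)^\ell$ lie in $[0,1]$ and have conditional means $O((\log p)/n)$. Since $e^x\le1+2x$ on $[0,1]$, the exponential of their sum has expectation at most $p^C$. Markov's inequality and a union bound give, for all $i,j$ and a suitable constant $K_2$,

$$
|\tilde N|_\ell\le K_2,\qquad \#\{t\in I_2:|N_t|>\tau\}\lesssim\log p. \tag{B.1}
$$

We next use the inequality of Freedman (1975). If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$.

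Apply it to the conditionally centered variables $\omega_t^{\circ2}\tilde N_t$, with $b=2\tau\le2\sqrt{n/\log p}$ and $v\lesssim n$. The truncation bias is $O(\tau^{1-\ell})=O(\sqrt{(\log p)/n})$. Thus, simultaneously for all $i,j$,

$$
\Big|n^{-1}\sum_{t\in I_2}\omega_t^{\circ2}\tilde N_t-\Gamma_{ij}\Big|\lesssim\sqrt{(\log p)/T}. \tag{B.2}
$$

Let $a_i=n^{-1}\#\{t\in I_2\setminus D:y_{it}\ne r_{it}\}$, so that $p^{-1}\sum_ia_i\le3\alpha$. Apply Lemma A.2(i) with $Z_t=\omega_t^2\tilde N_t$. Let $O$ consist of the days that are not good, the days on which asset $i$ or $j$ is shocked, and the days with $|N_t|>\tau$. By Lemma A.5(i), $u_t=0$ outside $O$. By (B.1), we may take
$$
\kappa\lesssim\epsilon+\nu+(\log p)/T+a_i+a_j.
$$
Combine this with Lemma A.5(ii) and (B.2), and use $1-2/q\ge1/2$. We obtain

$$
|\hat\Gamma_{ij}-\Gamma_{ij}|\lesssim x_i+x_j,\qquad x_i=\rho_\lambda+\sqrt{a_i}. \tag{B.3}
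$$

Here $|x|_\infty\lesssim1$ and $|x|_2\lesssim\rho_\lambda$, because $\alpha\le\zeta$. Lemma A.5(ii) also gives $|\hat\omega-\bar\omega|\lesssim\rho_\lambda$.

**Part 2: the error covariance.** Let $G=B\Phi H^\top$ and $Q=H\Phi H^\top$. Then $GQ^{-1}G^\top=B\Phi B^\top$ and $\|Q^{-1}\|\lesssim1$.

We have $\Gamma U/p=G+\bar\omega\Sigma_eU/p$, and each row of the last term is $O(p^{-1/2})$. By (B.3), row $i$ of $\hat G-G$ is $O(x_i)$. Hence $\|\hat Q-Q\|\lesssim\rho_\lambda$. For small $c_1$, the required inverses exist and
$$
|S_{ij}-(\Sigma_e)_{ij}|\lesssim x_i+x_j.
$$

Let $\Omega$ be the union of the supports of $\hat\Sigma_e$ and $\Sigma_e$. It has at most $2s$ entries in each row and column. Both matrices vanish outside $\Omega$, so optimality in Step 2(c) gives
$$
\|\hat\Sigma_e-\Sigma_e\|_F\le2\|(S-\Sigma_e)_\Omega\|_F\lesssim\sqrt{sp}\,\rho_\lambda.
$$
Applying the Cauchy–Schwarz inequality in each row,

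$$
\sup_{|v|_\infty\le K}|(\hat\Sigma_e-\Sigma_e)v|_2\lesssim s\rho_\lambda. \tag{B.4}
$$

**Part 3: the pilot.** By (B.4) and the row bounds on $\hat G-G$, replacing $(\hat\Sigma_e,\hat G)$ by $(\Sigma_e,G)$ changes the objective of (3.1) by $O(s\rho_\lambda)$, uniformly over the feasible set.

Put $\theta^*=(\Phi H^\top)^{-1}\Sigma_FB^\top v^*$ and $K_4=K^6/h_0$. By Lemma A.1 and Assumption 1(c), the point $(v^*,\theta^*,\gamma^*)$ is feasible. After the replacement, its objective is $O(1/p)$.

Let $(h,\theta',\gamma')$ be the minimizer of (3.1) minus this point. Then
$$
1_p^\top h=0,\qquad |\Sigma_eh+G\theta'-\gamma'1_p|_2+\|G^\top h\|/p\lesssim s\rho_\lambda.
$$
Assumption 1(a) gives $\|\theta'\|+|\gamma'|\lesssim s\rho_\lambda+|h|_2$. Taking the inner product of $\Sigma_eh+G\theta'-\gamma'1_p$ with $h/p$ gives
$$
K^{-2}|h|_2^2\lesssim s\rho_\lambda(|h|_2+\|\theta'\|).
$$
Consequently $|\hat v_\lambda-v^*|_2+|\hat\gamma_\lambda-\gamma^*|\lesssim s\rho_\lambda$.

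Choose $\lambda_2$ so that $3\lambda_2^{1-q}\le c_1^2$. Then choose $c_0$ so that $\rho^2$ and $\eta/\sqrt p$ are both at most $\lambda_2^{1-q}$.

Apply Lemma A.6 with $x=\rho^2$. For $\lambda\le\lambda_*$ we have $\rho_\lambda^2\le3\lambda^{1-q}\le c_1^2$, so the radius in Step 2 is valid when $C_1$ is large. Therefore

$$
|\hat v-v^*|_2+|\hat\gamma-\gamma^*|\lesssim s\rho. \tag{B.5}
$$

Since $\gamma^*\ge K^{-2}$, this proves the claim for $\hat R_{\min}$.

**Part 4: the hedge.** Define
$$
\theta^\circ=(H^\top)^{-1}B^\top\hat v/\sqrt p,\qquad v^\circ=\hat v-U\theta^\circ/\sqrt p.
$$
Then $B^\top v^\circ=0$ exactly. The vector $v^\circ$ is $\mathcal G_{2n}$-measurable by Assumption 4. Since $|\hat v|_\infty\le K$, we have $|v^\circ|_\infty\lesssim1$ everywhere on $\mathcal H$.

The variables $\xi_t=v^{\circ\top}e_t/\sqrt p$, $t\in I_3$, are therefore martingale differences with bounded conditional $q$-th moments. By Markov's inequality, for a suitable constant $K_3$ we may assume

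$$
|\xi|_q\le K_3,\qquad \Big\|n^{-1}\sum_{t\in I_3}\omega_t^{\circ2}HF_t\,\xi_t\Big\|\lesssim T^{-1/2}. \tag{B.6}
$$

Because $v^{\circ\top}r_t=v^{\circ\top}e_t$, the response in Step 3 satisfies the exact identity
$$
Y_t=\omega_tf_t^\top\theta^\circ+\omega_t\xi_t+u_t,\qquad u_t=\omega_t\,v^{\circ\top}([y_t]_\lambda-r_t)/\sqrt p.
$$
The estimation errors of Steps 1 and 2 leave no remainder in this identity. On good days, Lemma A.3(ii) gives $|u_t|\lesssim\sqrt p\,d_t$.

The rows of $A$ are bounded. By Lemma A.5(ii) and Assumption 2, $A^\top A/n\succeq h_0^2(2K^2)^{-1}I_m$ for small $c_1$. Hence, for $x\ne0$,
$$
|Ax|_1\ge|Ax|_2^2/|Ax|_\infty\gtrsim\|x\|\gtrsim|Ax|_\infty.
$$

Apply Lemma A.2(ii), with $Z_t=\omega_t\xi_t$ and $O$ the set of days that are not good. Here $\kappa\lesssim\epsilon+\nu$, which is small, and $\bar u\lesssim\sqrt p\,\zeta$. We get
$$
\|\hat\theta_\lambda-\theta^\circ\|\lesssim\Big\|n^{-1}\sum_{t\in I_3}\omega_t^2f_t\xi_t\Big\|+(\epsilon+\nu)^{1-1/q}+\sqrt p\,\zeta.
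$$
By Lemma A.5(ii) and (B.6), the first term is $O(\sqrt\nu+\epsilon^{1-1/q})$. Since $\sqrt\zeta\le p^{-1/2}+\sqrt p\,\zeta$,
$$
\|\hat\theta_\lambda-\theta^\circ\|\lesssim T^{-1/2}+\epsilon^{1-1/q}+\sqrt p\,\zeta.
$$

Apply Lemma A.6 with $x=\eta/\sqrt p$. For $\lambda\le\lambda_*$ we have $\rho_\lambda^2\le\rho^2+2\lambda_2^{1-q}\le c_1^2$, and the last bound is $O(\sqrt p\,\lambda^{1-q})$. For large $C_2$ it follows that

$$
\|\hat\theta-\theta^\circ\|\lesssim\eta. \tag{B.7}
$$

**Part 5: the risk.** We have $B^\top\hat W=H^\top(\theta^\circ-\hat\theta)/\sqrt p$, so (B.7) proves the exposure bound.

By (B.5) and Lemma A.1, $\|\theta^\circ\|/\sqrt p\lesssim s\rho$. Hence $|p\hat W-v^*|_2\lesssim s\rho+\eta/\sqrt p$. Finally, (1.1) and Lemma A.1 give
$$
\mathcal L(\hat W)\lesssim|p\hat W-v^*|_2^2+\delta p\big(\|B^\top\hat W\|^2+p^{-2}\big)\lesssim s^2\rho^2+\delta\eta^2. \qquad∎
$$

### Proof of Theorem 2

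It suffices to prove the bound separately for each of the five terms of $\psi$, omitting any that is zero. By (4.1), $p$ and $T$ are large. Implicit constants now depend only on $(m,q)$.

Let $F_t$ cycle through $\{-1,1\}^m$, and take $\Sigma_F=\delta I_m$. Put $p_1=\lfloor p/2\rfloor$. Define $(B_0)_{ij}=\sqrt{2p/p_1}\cos(2\pi ij/p_1)$ for $i\le p_1$, and $(B_0)_{ij}=0$ otherwise. Then $B_0^\top B_0=pI_m$ and $B_0^\top1_p=0$. In all models below the loadings, the eigenvalues of $\Sigma_e^{\pm1}$ and the entries of $pW^*$ are bounded, and Assumptions 1–2 hold for large $K_0$.

Cases 1–4 use the following fact. Suppose two models have data laws within total variation distance $1/20$, and every portfolio has loss at least $a$ in one of them. Then every rule has loss at least $a$ with probability at least $19/40$ in one of them.

For Cases 1–3, take $\Sigma_e=I_p$. Obtain $B_\pm$ by adding $\pm\gamma1_p$ to the first column of $B_0$, where $0<\gamma\le1/2$. Call the resulting column $b_\pm$. The Sherman–Morrison formula gives
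$$
R_{\min}=\frac{1+\delta p(1+\gamma^2)}{p(1+\delta p)}\le\frac2p,\qquad b_\pm^\top W_\pm^*=\frac{\pm\gamma}{1+\delta p}.
$$
Every portfolio satisfies $b_+^\top W-b_-^\top W=2\gamma$. So $|b_\pm^\top(W-W_\pm^*)|\ge\gamma/2$ for one of the signs, and

$$
\max_\pm\mathcal L_\pm(W)\ge\delta p\gamma^2/8. \tag{B.8}
$$

**Case 1: the term $\delta/T$.** Use standard Gaussian errors, no shocks, and $\gamma=(pT)^{-1/2}/20$. The total variation distance is at most $\gamma\sqrt{pT}=1/20$. Apply (B.8).

**Case 2: the term $\delta\epsilon^{2-2/q}$.** Let $\xi_t$ be independent, equal to $\epsilon^{-1/q}$ with probability $\epsilon/20$ and zero otherwise. Independently, let $z_t\sim N(0,I_p-\mathrm{var}(\xi_t)1_p1_p^\top/p)$. Put
$$
\gamma=\frac{E\xi_t}{\sqrt p}=\frac{\epsilon^{1-1/q}}{20\sqrt p},\qquad e_t=z_t\pm F_{1t}(\xi_t-E\xi_t)\frac{1_p}{\sqrt p}.
$$
Assumption 3 holds because $E\xi_t^q\le1$. The returns are
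$$
r_t=B_0F_t+z_t\pm F_{1t}\xi_t1_p/\sqrt p.
$$
Let the shocks delete the last term whenever it is nonzero, until the budget of days is exhausted. This rule is non-anticipating. By Markov's inequality, the budget suffices with probability at least $19/20$, and then the two models produce identical data. Apply (B.8).

**Case 3: the term $\delta p\alpha^{2-2/q}$.** Let $\xi_{it}$ be independent over both indices, equal to $\alpha^{-1/q}$ with probability $\alpha/20$ and zero otherwise. Take independent $z_{it}\sim N(0,1-\mathrm{var}(\xi_{it}))$, and put
$$
\gamma=E\xi_{it}=\alpha^{1-1/q}/20,\qquad e_{it}=z_{it}\pm F_{1t}(\xi_{it}-\gamma).
$$
For independent centered variables $X_i$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum_iu_iX_i\|_{L^q}\le C_q\|u\|\max_i\|X_i\|_{L^q}$. So Assumption 3 holds. Now
$$
r_{it}=(B_0F_t)_i+z_{it}\pm F_{1t}\xi_{it}.
$$
Delete the last term cell by cell until the budget $\alpha pT$ is exhausted, and conclude as in Case 2.

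*Gaussian versions of Cases 2 and 3.* Take $e_t\sim N(0,I_p)$. For cells, set $\gamma=\alpha/40$ and maximally couple each $r_{it}$ with a $N((B_0F_t)_i,1)$ variable. Each entry changes with probability at most $\alpha/40$. For days, set $\gamma=\epsilon/(40\sqrt p)$ and maximally couple each $r_t$ with a $N(B_0F_t,I_p)$ vector. Each day changes with probability at most $\epsilon/40$.

In either construction, stop changing the data when the budget is exhausted. Both data laws are then within $1/40$ of the same law. By (B.8), this gives the terms $\delta p\alpha^2$ and $\delta\epsilon^2$.

**Case 4: the term $\epsilon^{2-4/q}$.** Take $B=B_0$. Choose disjoint sets $A_+,A_-$, each of $\lfloor p/4\rfloor$ assets with zero loadings. With $\xi_t$ as in Case 2 and independent standard normal $z_{it},z'_{it}$, put
$$
e_{it}=z_{it}+\xi_tz'_{it}\,\mathbb I\{i\in A_\pm\}.
$$
Then Assumption 3 holds with $\Sigma_e=I_p+x\,\mathrm{diag}(1_{A_\pm})$, where $x=\epsilon^{1-2/q}/20$. Day shocks delete the second term as in Case 2.

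Here $\Sigma_r^{-1}1_p=1_p-\frac{x}{1+x}1_{A_\pm}$. The two models have the same $R_{\min}\in[1/p,2/p]$, so $\|W_+^*-W_-^*\|^2\gtrsim x^2/p$. Since $\mathcal L_\pm(W)\ge\frac p2\|W-W_\pm^*\|^2$, every portfolio has loss $\gtrsim x^2$ in one of the models.

**Case 5: the term $(\log p)/T$.** Use $B=B_0$, Gaussian errors and no shocks. Put $k=\lfloor p/64\rfloor$ and $x^2=(\log p)/(4T)\le1/4$. Choose disjoint sets $A,A'$ of zero-loading assets, with sizes $k$ and $2k$.

Draw a uniform injection $\pi:A\to A'$ and independent uniform signs $(\tau_i)_{i\in A}$. Let $\Sigma_e$ have unit diagonal, entries $\tau_ix$ at $(i,\pi(i))$ and $(\pi(i),i)$, and zeros elsewhere. It has at most two nonzero entries per row.

We have $\Sigma_r^{-1}1_p=\Sigma_e^{-1}1_p$. This vector equals $(1+\tau_ix)^{-1}$ at $i$ and $\pi(i)$, and equals one at unmatched assets. Its sum is within $4kx\le px/16$ of $p$. Thus, for $i\in A$, the number $1-pW_i^*$ has sign $\tau_i$ and magnitude at least $x/3$.

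Given a portfolio rule, estimate $\tau_i$ by the sign of $1-p\tilde W_i$, and let $N$ count the errors. Since $\Sigma_r\succeq I_p/2$ and $R_{\min}\le2/p$,

$$
\mathcal L(\tilde W)\ge\frac{Nx^2}{36p}. \tag{B.9}
$$

Fix $i$ and condition on $(\pi(j),\tau_j)_{j\ne i}$. Then $\pi(i)$ is uniform over $k+1$ free assets. Let $\mathbb P_\pm$ be the data law given $\tau_i=\pm1$, and let $\mathbb P_0$ be the law in which $i$ is unmatched.

The density $d\mathbb P_\pm/d\mathbb P_0$ is an average of $k+1$ likelihood ratios, one for each possible partner. Under $\mathbb P_0$, conditionally on the returns of asset $i$, these ratios are independent with mean one. Each has unconditional second moment $(1-x^2)^{-T}\le\sqrt p$. Therefore the chi-square divergence of $\mathbb P_\pm$ from $\mathbb P_0$ is at most $\sqrt p/k$.

For large $p$, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is thus at most $0.1$. Each sign is misestimated with probability at least $0.45$, so $EN\ge0.45k$. Since $N\le k$,
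$$
\mathbb P(N\ge0.1k)\ge0.35/0.9>1/3.
$$
This holds on average over $(\pi,\tau)$, and hence for some fixed $(\pi,\tau)$. Now apply (B.9). ∎

### Proof of Corollary 1

Along the stated sequences $\rho\to0$, and $\psi\to0$ if and only if $\delta\eta^2\to0$. Sufficiency in (a), and claim (b), follow from Theorem 1 by letting $\beta$ decrease to zero slowly enough. Necessity in (a) follows from Theorem 2. ∎
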